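# Near-Optimal State Aggregation of Markov Chains with O(r/ε²) Meta-States in Quasi-Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how fast a soft state aggregation of a $d$-state Markov chain can be computed when nothing is assumed about the chain. Given $r$ and $\varepsilon$, our randomized algorithm returns an aggregation with $O(r/\varepsilon^2)$ meta-states whose weighted $\ell_1$ error exceeds that of the best aggregation with $r$ meta-states by at most $\varepsilon$. It uses $d^2\log d\cdot\exp(O(\varepsilon^{-2}\log^2(2r/\varepsilon)))$ arithmetic operations. For fixed accuracy, this is nearly linear in the size of the transition matrix and quasi-polynomial in $r$. The same guarantee holds for nonnegative matrix factorization in the normalized entrywise $\ell_1$ norm. The algorithm appends one meta-state at a time to a convex model whose atoms are truncated by the data.

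Two lower bounds complement it. For some constant $\varepsilon_0>0$, reaching error below $\varepsilon_0$ with $(1+\varepsilon_0)r$ meta-states is NP-hard, even when $r$ meta-states fit exactly. Under the randomized Exponential Time Hypothesis, the power $2$ of the logarithm in our running time cannot be lowered below $4/3$.

**AMS subject classifications.** 15A23, 60J10, 68Q17, 90C26, 90C40

## 1 Introduction

Soft state aggregation replaces a large Markov chain by a small latent one. The current state selects one of $r$ meta-states at random, and the meta-state then emits the next state. In matrix form,
$$P\approx UV^T,\qquad U,V\in\mathbb R_+^{d\times r},\tag{1.1}$$
where the rows of $U$ and the columns of $V$ are probability vectors. Unlike a truncated singular value decomposition, this model is itself a Markov chain, and it can be simulated through the $r$-state chain $V^TU$.

Duan, Wang, Wen and Yuan [9] proposed to find (1.1) by convex optimization. They replace the nonnegative rank by an atomic regularizer, and they append columns to $U$ and $V$ to leave local minima. Their test for global optimality is a nonconvex problem, which they treat heuristically. They leave open the analysis of global convergence and the design of a better regularizer.

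Both issues come from one question. Can a method that is allowed a few extra meta-states match the best aggregation of an arbitrary chain without an exponential search? We show that it can, when the error is measured in total variation and the accuracy is fixed.

### 1.1 Literature Review

Spectral methods estimate low-rank chains efficiently [17, 25], but in general they do not produce nonnegative factors. Such factors can be recovered when every meta-state has an anchor state [8]. This is the separability condition of nonnegative matrix factorization (NMF) [2].

Without such a condition, exact NMF is NP-hard [23, 24], and so is computing the related common information of Wyner [6]. The exact algorithms in [2, 21] take time at least exponential in $r$. The closest approximation result is [2, Theorem 6.1]. If a factorization of inner dimension $r$ has relative Frobenius error $\varepsilon$, it finds one with relative error $O(\varepsilon^{1/2}r^{1/4})$ in time $2^{\mathrm{poly}(r\log(1/\varepsilon))}\mathrm{poly}(d)$. That result keeps the inner dimension and uses a different norm from ours.

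In the $\ell_1$ norm, Bhaskara, Suresh and Zadimoghaddam [5] approximate a nonnegative combination of $r$ dictionary elements by $O(r/\varepsilon^3)$ elements. Their dictionary must be listed explicitly. For NMF, a net of the candidate factors has size exponential in $r$, even when the row and column spaces are known.

Our algorithm builds on three earlier ideas.

- Fawzi and Parrilo, who studied the regularizer of [9] as the nonnegative nuclear norm [11], introduced atoms that are dominated entrywise by the data [12].
- Fractional decompositions can be sparsified by sampling, as in [18]. We use online gradient ascent [26] for this purpose.
- Dense optimization problems can be solved by guessing a small sample of the solution [1, 3, 4].

Our first lower bound is a robust version of Shitov's reduction from clique cover [23]. The second combines Manurangsi's biclique counting [19] with the use of zero knowledge in covering problems, due to Feige and Kilian [13]. Its masking gadget follows the ideas of [10, 16].

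### 1.2 Scope of This Paper

Our main result is Theorem 4.2. To our knowledge, it is the first algorithm for general state aggregation or NMF that comes within any fixed additive error of the optimum, with $O(r)$ factors, in time subexponential in $r$. It needs no anchor states, no mixing assumption and no exact low-rank structure. For fixed accuracy it runs in polynomial time whenever $r\le\exp(O(\sqrt{\log d}))$.

For a sufficiently small fixed accuracy, our results give the following picture. Polynomial factors in $d$ are omitted, and the lower bounds assume the randomized Exponential Time Hypothesis (ETH).

| Meta-states allowed | Time | Reference |
|---|---|---|
| $(1+\varepsilon_0)r$ | $\exp(r^{1-\gamma})$ does not suffice | Theorem 5.1 |
| $\lceil 656\,r/\varepsilon^2\rceil$ | $\exp(O(\log^2 r))$ suffices | Theorem 4.2 |
| $r\exp((\log d)^{2/3})$ | $\exp((\log r)^{4/3-\gamma})$ does not suffice | Theorem 5.2 |

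Here $\gamma>0$ is arbitrary. Thus a constant-factor increase in the rank lowers the complexity from nearly exponential to quasi-polynomial, but not to polynomial.

We do not close the gap between the exponents $4/3$ and $2$. The guarantee concerns the $\ell_1$ fit to the transition matrix. It does not cover the Frobenius loss used in [9], or recovery of a particular pair $U,V$.

### 1.3 Outline

Section 2 states the problem. Section 3 introduces the convex model, and Section 4 solves it. Section 5 presents the lower bounds. The proofs are in Appendix A.

### 1.4 Notation

For vectors and matrices alike, $\|\cdot\|_1$ is the sum of the absolute values of the entries. Inequalities, the minimum $A\wedge B$ and the positive part $[A]_+$ are entrywise. We write $a_{ij}$ for the entries of $A$, $\langle A,B\rangle=\sum_{i,j}a_{ij}b_{ij}$, and $\mathbf 1$ for an all-one vector. The nonnegative rank $\mathrm{rank}_+(X)$ is the least number of nonnegative rank-one matrices with sum $X$. The sets $\mathcal U^{d\times s}$ and $\mathcal V^{d\times s}$ consist of the nonnegative matrices whose rows, respectively columns, sum to one. We assume $d\ge2$.

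## 2 Problem Setup

Let $P$ be a transition matrix and let $\xi$ be a probability vector of state weights, such as the stationary or empirical distribution. Put
$$\Xi=\mathrm{diag}\{\xi\},\qquad F=\Xi P,\qquad \nu=F^T\mathbf 1 .$$
Then $\|F\|_1=1$ and $F\mathbf 1=\xi$. The *error* of an aggregation $(U,V)$ is $\|\Xi(P-UV^T)\|_1\in[0,2]$. This is twice the $\xi$-average total variation distance between true and modeled transitions. The benchmark is
$$\mathrm{opt}_r=\min\{\|\Xi(P-UV^T)\|_1 : U\in\mathcal U^{d\times r},\ V\in\mathcal V^{d\times r}\}.$$

We replace the normalization constraint by a penalty. For $\kappa\in\{0,1\}$, define
$$L(X)=\|F-X\|_1+\kappa\|\xi-X\mathbf 1\|_1,\qquad L_r^*=\inf_{\mathrm{rank}_+(X)\le r}L(X).$$
The case $\kappa=0$ is NMF in the $\ell_1$ norm, since every nonzero nonnegative matrix is a multiple of some $F$. The case $\kappa=1$ is state aggregation, by the next lemma.

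**Lemma 2.1.** *Let $\kappa=1$. A nonnegative factorization of $X$ with $s$ terms can be rescaled into an aggregation with $s$ meta-states and error at most $L(X)$. In particular, $L_r^*=\mathrm{opt}_r$.*

Sections 2–4 do not use the fact that $P$ is square. They also apply when the rows are the state–action pairs of a Markov decision process, with $d$ the larger dimension.

## 3 Convexified Formulation via Truncated Atoms

Fix $r\ge1$ and $0<\varepsilon\le1$, and set
$$\tau=2r,\qquad \delta=\varepsilon/60,\qquad N=\lceil 4\tau/\delta^3\rceil,\qquad m=\lceil 4\delta^{-2}\ln(24\tau/\delta)\rceil .$$

### 3.1 Truncated Atoms

An *atom* is a matrix $A=uv^T$ with
$$u\in\mathcal B=\{u\ge0:\|u\|_1\le4,\ u\le2\tau\xi\},\qquad v\in\mathcal C=\{v\ge0:\|v\|_1\le2\}.$$
It is a *grid atom* if moreover $\|v\|_1\ge1$ and $v_j\in\delta\nu_j\{0,1,\dots,N\}$ for every $j$.

If $F$ is the average of $\tau$ atoms, then each of them is at most $\tau F$. We therefore let only the part $A\wedge\tau F$ of an atom explain the data, and we charge the rest as error. For a finitely supported probability distribution $\lambda$ on atoms, let
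$$J(\lambda)=\|F-\mathbb E_\lambda[A\wedge\tau F]\|_1+\mathbb E_\lambda\|[A-\tau F]_+\|_1+\kappa\|\xi-\mathbb E_\lambda A\mathbf 1\|_1 .\tag{3.1}$$
This function is convex in $\lambda$. Its middle term is the regularizer.

**Lemma 3.1.** *Every $\lambda$ satisfies $L(\mathbb E_\lambda A)\le J(\lambda)$. Moreover, some distribution $\lambda^*$ on grid atoms satisfies $J(\lambda^*)\le L_r^*+10\delta$.*

The truncation also limits the variance of an atom relative to $F$. This is why $O(r/\varepsilon^2)$ atoms will suffice, whatever the value of $d$.

### 3.2 Dual Form

Let $\mathcal D$ be the box of pairs $(W,y)$ with $|w_{ij}|\le1$ and $|y_i|\le\kappa$. Define the *gain* of an atom by
$$\Phi_{W,y}(A)=\sum_{i,j}\Big[(1+w_{ij})\min\{a_{ij},\tau f_{ij}\}-(1-y_i)a_{ij}\Big].$$
Since $[a-b]_+=a-\min\{a,b\}$, dualizing the first and last norms in (3.1) gives
$$J(\lambda)=\max_{(W,y)\in\mathcal D}\Big\{\langle W,F\rangle+y^T\xi-\mathbb E_\lambda\Phi_{W,y}(A)\Big\}.\tag{3.2}$$
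Maximizing the gain is the counterpart of the global optimality test in [9]. The gain is concave in $u$ for fixed $v$, and concave in $v$ for fixed $u$, but it is not jointly concave.

## 4 An Adaptive Rank Algorithm

### 4.1 A Subroutine: Finding a New Meta-State

For a column index $j$ and a number $b>0$, let
$$\psi_{j,b}(u)=\sum_i\Big[(1+w_{ij})\min\{u_i,\tau f_{ij}/b\}-(1-y_i)u_i\Big].$$
Then $\Phi_{W,y}(uv^T)=\sum_{j:v_j>0}v_j\psi_{j,v_j}(u)$. The gain is thus an average over the states emitted by the meta-state, and a few of these states suffice to estimate it. One *trial* consists of three steps.

1. Independently draw $j_1,\dots,j_m$ from $\nu$ and $k_1,\dots,k_m$ uniformly from $\{1,\dots,N\}$. Set $b_l=\delta\nu_{j_l}k_l$.
2. Let $\bar u$ maximize $\frac1m\sum_l\psi_{j_l,b_l}(u)$ over $\mathcal B$.
3. Let $\bar v$ maximize $\Phi_{W,y}(\bar uv^T)$ over $\mathcal C$, and return $\bar u\bar v^T$.

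Steps 2 and 3 maximize separable, concave, piecewise linear functions under one budget constraint. They are solved by sorting the slopes and filling the budget greedily, in $O(d(d+m)\log(dm))$ operations.

**Theorem 4.1 (Global search for one atom).** *Fix $(W,y)\in\mathcal D$. With probability at least $\frac12N^{-2m}$, a trial returns an atom whose gain is at least the largest gain of a grid atom minus $20\delta$.*

Neither $m$ nor $N$ depends on $d$.

### 4.2 Appending Columns

Let $\mathrm{clip}_c$ denote projection onto $[-c,c]$.

> **Algorithm 1.**
>
> *Input:* $F$, $r$, $\varepsilon$, $\kappa$ and a failure probability $\beta\in(0,1)$.
>
> Set $s=\lceil656\,r/\varepsilon^2\rceil$, $\eta=\varepsilon/(164r)$, $W=0$ and $y=0$. For $t=1,\dots,s$:
>
> 1. Run $\lceil2N^{2m}\ln(s/\beta)\rceil$ trials. Let $A_t=u_tv_t^T$ be a returned atom of largest gain, and append $u_t$ and $v_t$ to the factors.
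> 2. Wherever $f_{ij}>0$, set $w_{ij}\leftarrow\mathrm{clip}_1\big(w_{ij}+\eta(1-\min\{(A_t)_{ij}/f_{ij},\tau\})\big)$.
> 3. Wherever $\xi_i>0$, set $y_i\leftarrow\mathrm{clip}_\kappa\big(y_i+\eta(1-(A_t\mathbf 1)_i/\xi_i)\big)$.
>
> *Output:* $X=\frac1s\sum_tu_tv_t^T$.

**Theorem 4.2 (Global guarantee).** *For every $P$, $\xi$, $r$ and $0<\varepsilon\le1$, Algorithm 1 uses*
$$d^2\log d\cdot\exp\!\big(O(\varepsilon^{-2}\log^2(2r/\varepsilon))\big)\cdot\log(2/\beta)$$
*arithmetic operations. With probability at least $1-\beta$, its output satisfies $L(X)\le L_r^*+\varepsilon$. Within this time and with this probability, for $s=\lceil656\,r/\varepsilon^2\rceil$, one can therefore compute:*

1. *$U\in\mathcal U^{d\times s}$ and $V\in\mathcal V^{d\times s}$ with*
$$\|\Xi(P-UV^T)\|_1\le\mathrm{opt}_r+\varepsilon ;$$
2. *for any $M\in\mathbb R_+^{d\times d}$, matrices $U,V\in\mathbb R_+^{d\times s}$ with*
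$$\|M-UV^T\|_1\le\inf_{\mathrm{rank}_+(Y)\le r}\|M-Y\|_1+\varepsilon\|M\|_1 .$$

The coordinates of $\bar u$ and $\bar v$ are breakpoints, bounds or budget remainders, and the breakpoints do not involve $W$ or $y$. For rational input, all numbers therefore have length polynomial in the input length and $s$.

### 4.3 Estimated Chains and Uniform Error

Because no exact structure is required, the algorithm can be applied to any estimate of the chain.

**Corollary 4.3.** *Let $\hat F\ge0$ satisfy $\|\hat F\|_1=1$ and $\|\hat F-F\|_1\le\varepsilon$. With probability at least $1-\beta$, the aggregation computed from $\hat F$ has error at most $\mathrm{opt}_r+5\varepsilon$ for the true chain.*

For example, suppose that $\mathrm{opt}_r=0$. Jain and Orlitsky [17] estimate a rank-$r$ probability matrix to $\ell_1$ error $\varepsilon$, in polynomial time, from $O(dr\varepsilon^{-2}\log^2(2r/\varepsilon))$ independent samples. Corollary 4.3 turns that estimate into an aggregation with error $O(\varepsilon)$, using no further samples and no anchor states.

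In dynamic programming one often needs a bound for every row. Let $\mathrm{opt}^\infty_r$ be the least possible value, over aggregations with $r$ meta-states, of the largest $\ell_1$ norm of a row of $P-UV^T$.

**Corollary 4.4.** *With $O(\varepsilon^{-2}\log d)$ calls to Algorithm 1 one can compute, with probability at least $1-\beta$, an aggregation with $O(r\varepsilon^{-4}\log d)$ meta-states in which every row has $\ell_1$ error at most $\mathrm{opt}_r^\infty+\varepsilon$.*

## 5 Computational Lower Bounds

A *gap formula* is a 3-CNF formula on $n$ variables with three distinct variables per clause. Each variable occurs in at least one and at most $D$ clauses. The formula is promised either to be satisfiable or to have at least $c_0n$ violated clauses under every assignment.

For suitable constants $D\ge2$ and $c_0>0$, 3SAT reduces in polynomial time to satisfiability of gap formulas, and the size grows by only a polylogarithmic factor [7, 22]. This problem is therefore NP-hard. By the sparsification lemma [15], the randomized ETH excludes randomized algorithms for it with running time $\exp(O(n^{1-\gamma}))$, for every $\gamma>0$.

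The first bound shows that extra meta-states are needed.

**Theorem 5.1.** *There is $\varepsilon_0>0$ such that, given $(P,\xi,r)$, it is NP-hard to distinguish $\mathrm{opt}_r=0$ from $\mathrm{opt}_{\lfloor(1+\varepsilon_0)r\rfloor}\ge\varepsilon_0$. Under the randomized ETH, this cannot be done in time $\mathrm{poly}(d)\exp(r^{1-\gamma})$ for any $\gamma>0$.*

The second bound shows that superpolynomial time is needed, even with many more meta-states and an almost trivial error requirement.

**Theorem 5.2.** *Assume the randomized ETH and fix $0<\gamma<1/3$. Given $(P,\xi,r)$ with $r\le d$, no algorithm with running time $\exp(O((\log d)^{4/3-\gamma}))$ distinguishes*
$$\mathrm{opt}_r\le\gamma\qquad\text{from}\qquad\mathrm{opt}_s\ge2-\gamma,\quad s=\lfloor r\exp((\log d)^{2/3})\rfloor .$$

In the proof, states are partial assignments and meta-states are satisfying assignments. The difficulty is that the reduction must write down the transition matrix without knowing a satisfying assignment. The following lemma makes this possible. In it, "bounded" means bounded by an absolute constant.

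**Lemma 5.3.** *A gap formula $\varphi$ can be transformed in polynomial time into a 3-CNF formula $\varphi'$ and a graph $\Lambda$ of bounded degree on the variables of $\varphi'$. The number $n$ of these variables is within a constant factor of that of $\varphi$, each occurs boundedly often, and the following hold.*

1. *If $\varphi$ is unsatisfiable, every assignment violates $\Omega(n)$ clauses of $\varphi'$.*
2. *If $\varphi$ is satisfiable, $\varphi'$ has a random satisfying assignment $z$ that is a function of $O(n)$ independent seeds, each uniform on a set of bounded size. Each bit of $z$ depends on boundedly many seeds, and bits that depend on a common seed are adjacent in $\Lambda$.*
3. *Given only $\varphi$ and a set $S$ of at most four variables, one can compute in polynomial time a distribution on $\{0,1\}^S$ that equals the law of $z_S$ whenever $\varphi$ is satisfiable.*

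## 6 Conclusion

Convexifying the number of meta-states and appending columns, as proposed in [9], can be given a global guarantee for arbitrary Markov chains. The changes needed are an $\ell_1$ loss, atoms truncated by the data, and a sampled search for the next column. Under the randomized ETH, both the increase in rank and a superpolynomial running time are unavoidable.

The constants in Algorithm 1 are far too large for direct numerical use. It remains open to determine the exponent between $4/3$ and $2$, to decide whether the factor $\varepsilon^{-2}$ in the number of meta-states is necessary, and to settle the same questions for the Frobenius loss.

## Appendix A. Proofs

### A.1 Proof of Lemma 2.1

Write $X=BV^T$ with $B\ge0$ and $V\in\mathcal V^{d\times s}$. Let row $i$ of $U$ be row $i$ of $B$ divided by its sum, or any probability vector if that row vanishes. Row $i$ of $X-\Xi UV^T$ then has $\ell_1$ norm $|(X\mathbf 1)_i-\xi_i|$. Hence $\|F-\Xi UV^T\|_1\le L(X)$. Conversely, $L(\Xi UV^T)$ equals the error of $(U,V)$. ∎

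### A.2 Proof of Lemma 3.1

The inequality $L(\mathbb E_\lambda A)\le J(\lambda)$ follows from $A=A\wedge\tau F+[A-\tau F]_+$ and the triangle inequality.

Equality holds when $\lambda$ is uniform on a list of $\tau$ atoms. To see this, fix an entry. If no atom exceeds $\tau f_{ij}$ there, truncation has no effect. Otherwise $\mathbb E_\lambda\min\{a_{ij},\tau f_{ij}\}\ge f_{ij}$, so the first two terms of (3.1) contribute exactly $\mathbb E_\lambda a_{ij}-f_{ij}$.

It therefore suffices to find $\tau$ grid atoms whose average has loss at most $L_r^*+10\delta$. Start with $X$ such that $\mathrm{rank}_+(X)\le r$ and $L(X)\le L_r^*+\delta$.

*Rows.* Replace by zero every row $i$ whose sum exceeds $2\xi_i$. Such a row contributes more than $(1+\kappa)\xi_i$ to $L$ before the change, and exactly this amount afterwards. Now $X\mathbf 1\le2\xi$ and $\|X\|_1\le2$.

*Columns.* Replace by zero every column $j$ whose sum $c_j$ exceeds $4\nu_j/\delta$. For each such column, the first term of $L$ increases by at most $2\nu_j-c_j$ and the second by at most $c_j$. These columns have total $\nu$-mass at most $\delta/2$, so $L$ increases by at most $\delta$.

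*Splitting.* The matrix $X$ is still a sum of at most $r$ nonnegative rank-one terms. Divide a term of mass $w$ into $\lceil wr/2\rceil$ equal pieces. This gives at most $2r$ pieces, each of mass at most $2/r$. After padding with zeros and scaling, we have $X=\tau^{-1}\sum_{k=1}^\tau A_k$ with
$$\|A_k\|_1\le4,\qquad A_k\mathbf 1\le2\tau\xi,\qquad A_k^T\mathbf 1\le4\tau\nu/\delta .$$

*Rounding.* If $\|A_k\|_1\le\delta$, replace $A_k$ by zero, which is a grid atom. Otherwise write $A_k=uv^T$ with $u=A_k\mathbf 1\in\mathcal B$, $\|v\|_1=1$ and $v\le4\tau\nu/\delta^2$. Round each $v_j$ up to a multiple of $\delta\nu_j$. The result is a grid atom within $4\delta$ of $A_k$. Since $L$ is 2-Lipschitz in the $\ell_1$ norm, it increases by at most $8\delta$. ∎

### A.3 Proof of Theorem 4.1

Let $u^*v^T$ be a grid atom of largest gain. Put $\pi=v/\|v\|_1$ and
$$\psi(u)=\mathbb E_{j\sim\pi}\psi_{j,v_j}(u)=\Phi_{W,y}(uv^T)/\|v\|_1 .$$
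We first analyze an *ideal* trial, in which $j_l\sim\pi$ and $b_l=v_{j_l}$. Let $\hat\psi$ be the function maximized in Step 2.

For a row $i$, a number $\theta\in[0,2]$ and $j$ in the support of $v$, define
$$c_{i\theta}(j)=\begin{cases}\tau f_{ij}/v_j,&1+w_{ij}>\theta,\\0,&\text{otherwise.}\end{cases}$$
Then
$$(1+w_{ij})\min\{u_i,\tau f_{ij}/v_j\}=\int_0^2\!\!\int_0^{u_i}\mathbb 1\{c_{i\theta}(j)>a\}\,da\,d\theta .$$
Let $D_{i\theta}$ be the supremum distance between the empirical and true distribution functions of $c_{i\theta}(j)$, and let $D_i=\int_0^2D_{i\theta}\,d\theta\le2$. The terms $(1-y_i)u_i$ cancel in $\hat\psi-\psi$. Hence, simultaneously for all $u\in\mathcal B$,
$$|\hat\psi(u)-\psi(u)|\le\sum_iu_iD_i\le4\delta+4\tau\sum_i\xi_i\mathbb 1\{D_i>\delta\}.\tag{A.1}$$

The Dvoretzky–Kiefer–Wolfowitz inequality [20] states that $\mathbb P(D_{i\theta}>a)\le2e^{-2ma^2}$. It gives
$$\mathbb Ee^{mD_{i\theta}^2}\le1+\int_1^\infty2x^{-2}dx=3 .$$
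Jensen's inequality over $\theta$ yields $\mathbb Ee^{mD_i^2/4}\le3$, so $\mathbb P(D_i>\delta)\le3e^{-m\delta^2/4}$. The last term of (A.1) therefore has expectation at most $12\tau e^{-m\delta^2/4}\le\delta/2$.

By Markov's inequality, with probability at least $1/2$ we have $|\hat\psi-\psi|\le5\delta$ on $\mathcal B$. On this event $\psi(\bar u)\ge\psi(u^*)-10\delta$. Since $v\in\mathcal C$,
$$\Phi_{W,y}(\bar u\bar v^T)\ge\Phi_{W,y}(\bar uv^T)\ge\Phi_{W,y}(u^*v^T)-20\delta .$$

It remains to compare the actual trial with the ideal one. If $v_j>0$, an actual draw equals $(j,v_j)$ with probability $\nu_j/N$. Since $\pi_j\le v_j\le N\nu_j$, this is at least $\pi_j/N^2$. Every ideal sample thus occurs with at least $N^{-2m}$ times its ideal probability. ∎

### A.4 Proof of Theorem 4.2

By Theorem 4.1 and a union bound, with probability at least $1-\beta$ every $A_t$ has gain within $20\delta$ of the best grid atom. Assume this event.

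For $Z=(W,y)$, define the affine function
$$\ell_t(Z)=\langle W,F\rangle+y^T\xi-\Phi_{W,y}(A_t).$$
Let $Z_t$ be the dual point used to select $A_t$. By (3.2) and Lemma 3.1,
$$\ell_t(Z_t)\le J(\lambda^*)+20\delta\le L_r^*+\varepsilon/2 .\tag{A.2}$$

Coordinates with $f_{ij}=0$ or $\xi_i=0$ do not affect $\ell_t$, so we omit them. On the others, use the Hilbert norm
$$\|Z\|^2=\sum_{i,j}f_{ij}w_{ij}^2+\sum_i\xi_iy_i^2 .$$
Then $\|Z\|^2\le2$ on $\mathcal D$, and clipping is the orthogonal projection onto $\mathcal D$.

Put $G=A_t\wedge\tau F$ and $a=A_t\mathbf 1$. The gradient of $\ell_t$ in this geometry has coordinates $1-g_{ij}/f_{ij}$ and $1-a_i/\xi_i$. Hence $Z_{t+1}$ is the projection of $Z_t+\eta\nabla\ell_t$. We have $G\le\tau F$, $a\le4\tau\xi$ and $\|G\|_1\le\|a\|_1\le8$. Therefore
$$\|\nabla\ell_t\|^2\le2+\sum_{i,j}\frac{g_{ij}^2}{f_{ij}}+\sum_i\frac{a_i^2}{\xi_i}\le2+40\tau\le82r .$$

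Projection is nonexpansive, so every $Z\in\mathcal D$ satisfies
$$\ell_t(Z)-\ell_t(Z_t)\le\frac{\|Z_t-Z\|^2-\|Z_{t+1}-Z\|^2}{2\eta}+41r\eta .$$
Let $\lambda$ be uniform on the list $A_1,\dots,A_s$. Average over $t$, maximize over $Z$, and use (3.2) and (A.2). This gives
$$L(X)\le J(\lambda)\le L_r^*+\frac\varepsilon2+\frac1{\eta s}+41r\eta\le L_r^*+\varepsilon .$$

The operation count follows from $m\log N=O(\varepsilon^{-2}\log^2(2r/\varepsilon))$. Part 1 follows from Lemma 2.1 with $\kappa=1$. For $M\ne0$, part 2 is the case $\kappa=0$ and $F=M/\|M\|_1$. ∎

### A.5 Proofs of Corollaries 4.3 and 4.4

The row sums of $\hat F$ and $F$ differ by at most $\varepsilon$ in $\ell_1$. The errors of any aggregation with respect to the two matrices therefore differ by at most $2\varepsilon$. Applying this to an optimal aggregation and to the output proves Corollary 4.3.

For Corollary 4.4, choose weights $\xi^1,\xi^2,\dots$ by the exponential weights rule [14]. In round $t$, run Algorithm 1 with weights $\xi^t$ and accuracy $\varepsilon/2$, and use the vector $e^t\in[0,2]^d$ of row errors as the reward. The regret bound of [14] says that after $T=O(\varepsilon^{-2}\log d)$ rounds,
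$$\max_i\frac1T\sum_te_i^t\le\frac1T\sum_t(\xi^t)^Te^t+\frac\varepsilon2 .$$
Give each call failure probability $\beta/T$. If all calls succeed, the right side is at most $\mathrm{opt}_r^\infty+\varepsilon$. By convexity of the norm, the average of the $T$ aggregations has the required row errors. ∎

### A.6 Proof of Theorem 5.1

*A graph.* Given a gap formula, form a graph $\Gamma$ as follows. Each variable has a cycle of length $2D$, whose edges are labeled true and false alternately. Each clause has one vertex. For each literal of the clause, join this vertex to both ends of a cycle edge whose label satisfies the literal. Use no cycle edge twice.

If the formula is satisfiable, $\Gamma$ can be partitioned into $nD$ cliques. Take in each cycle the perfect matching given by the assignment, and attach each clause vertex to the edge of a true literal.

Conversely, consider a partition into $nD+h$ cliques. A clique has at most two cycle vertices and one clause vertex, so at most $2h$ cliques have fewer than two cycle vertices. All but $2h$ cycles are therefore perfectly matched and determine truth values. These values satisfy all but $2h(D+1)$ clauses. In the unsatisfiable case, it follows that $h=\Omega(n)$.

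*A matrix.* For every ordered edge $e=(i,j)$ of $\Gamma$, add four isolated vertices $(e,a)$ with $a\in\mathbb Z_4$. Call the resulting graph $\Gamma'$. Let $d=O(n)$ be its number of vertices, let $d'$ be the number of added vertices, and put $r=nD+d'$.

Define a 0–1 matrix $B$ indexed by $\Gamma'$. Its ones are on the diagonal and, for every $e=(i,j)$ and $a\in\mathbb Z_4$, in the positions
$$(i,j),\qquad(i,(e,a)),\qquad((e,a),(e,a+1)),\qquad((e,0),j).$$
Then $\|B\|_1=O(d)$. For $c\ne c'$, we have $b_{cc'}=b_{c'c}=1$ exactly when $c$ and $c'$ are adjacent in $\Gamma'$. Take $F=B/\|B\|_1$.

*Satisfiable case.* Every row of $B$ is a nonnegative combination of the $d'$ added rows and the $nD$ clique indicators. For row $i$, start with the indicator of the clique of $i$. For each $e=(i,j)$, add rows $(e,1)$ and $(e,3)$ if $j$ is in that clique, and rows $(e,0)$ and $(e,2)$ otherwise. Thus $\mathrm{rank}_+(B)\le r$, and $\mathrm{opt}_r=0$ by Lemma 2.1.

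*Unsatisfiable case.* Let $0<\varepsilon\le1$. Suppose that $X=\sum_{k=1}^su_kv_k^T$ has nonnegative factors, $s\le(1+\varepsilon)r$, and $\|B-X\|_1\le\varepsilon\|B\|_1$. Put $z_{ck}=\sqrt{(u_k)_c(v_k)_c}$ and $\theta=\varepsilon^{1/5}$. Two applications of the Cauchy–Schwarz inequality give
$$\sum_{c,k}z_{ck}\le\sqrt{s\|X\|_1}=O(d).$$
All but $O(\varepsilon d)$ indices satisfy $x_{cc}=\sum_kz_{ck}^2\ge1/2$. If such an index has $\max_kz_{ck}<\theta$, then $\sum_kz_{ck}\ge1/(2\theta)$. Hence all but $O(\theta d)$ indices $c$ can be given a color $k$ with $z_{ck}\ge\theta$.

Two indices of the same color satisfy $x_{cc'}x_{c'c}\ge\theta^4$. If they are nonadjacent, one of $b_{cc'},b_{c'c}$ is zero and the other is at most one. The errors in these two entries then sum to at least $\theta^4/2$. There are consequently $O(\varepsilon d/\theta^4)=O(\theta d)$ such pairs.

Turn the members of these pairs and the uncolored indices into singletons. This partitions $\Gamma'$ into $s+O(\theta d)$ cliques, and so partitions $\Gamma$ into $nD+O(\theta n)$ cliques. That is impossible for a small constant $\varepsilon=\varepsilon_0$. The claim under ETH follows because $r\le d=O(n)$. ∎

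### A.7 Proof of Lemma 5.3

*Linear equations.* Represent true and false by the signs $+1$ and $-1$, and give each clause two new signs. Five signs sum to $1$ modulo $5$ exactly when three of them equal $+1$. A clause $C$ is therefore satisfied if and only if its new signs can be chosen so that
$$\sum_{v\in C}\chi_{Cv}\sigma_v=1\quad\text{in }\mathbb Z_5.\tag{A.3}$$
Here $v$ runs over the five signs of $C$, and $\chi_{Cv}=\pm1$ records negation.

*Masking.* Let $t=29$. For $b\in\mathbb Z_5^t$, put $(\nabla b)_i=b_i-b_{i-1}$, with cyclic indices. The image of $\nabla$ consists of the vectors with sum zero, and its kernel consists of the constant vectors. Let $\mathbf e=(1,0,\dots,0)$.

For every $v$ and $1\le j\le t$, introduce a sign $\sigma_{vj}$ and vectors $a_v^j,b_v^j\in\mathbb Z_5^t$. For every clause, introduce $b_C\in\mathbb Z_5^t$. Call these signs and vector entries *symbols*. With $a_v^0=\mathbf e$, impose
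$$a_v^j=\sigma_{vj}a_v^{j-1}+\nabla b_v^j,\qquad\sum_{v\in C}\chi_{Cv}a_v^t=\mathbf e+\nabla b_C .\tag{A.4}$$
Each scalar equation involves at most seven symbols.

Encode the symbols in binary. Express each scalar equation, including the validity of its encodings, by a circuit of bounded size. Convert the circuits into clauses with one new variable per gate, and pad short clauses with dummy variables. This defines $\varphi'$. A solution of (A.4) gives a satisfying assignment in which every bit is a function of at most seven symbols.

*Part 1.* Given an assignment, put $\sigma_v=\prod_j\sigma_{vj}$. If the equations belonging to $C$ and its five signs hold, summing their coordinates gives (A.3). Each violated clause of $\varphi'$ therefore accounts for at most $D$ violated clauses of $\varphi$.

*Part 2.* Fix a solution of (A.3). The seed of $v$ consists of uniform signs $\sigma_{vj}$ with product $\sigma_v$, together with independent uniform vectors $b_v^j$. It determines all $a_v^j$. The seed of $C$ is a uniform first coordinate of $b_C$. By (A.3), the second equation of (A.4) then has a unique solution $b_C$. Join two variables in $\Lambda$ whenever this construction computes them from a common seed. The graph has bounded degree and does not depend on the solution.

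*Part 3.* Four bits involve at most 28 symbols. We can therefore choose indices $i^*$ and $j^*$ so that these symbols include no $(a_v^j)_{i^*}$, no $\sigma_{vj^*}$ and no entry of any $b_v^{j^*}$. The joint law of all other symbols is as follows.

- The signs $\sigma_{vj}$ and vectors $b_v^j$ with $j\ne j^*$ are independent and uniform.
- The entries $(a_v^{j^*})_i$ with $i\ne i^*$ are jointly uniform and independent of the preceding symbols. This holds because $\nabla b_v^{j^*}$ is uniform off coordinate $i^*$.
- The remaining entries $(a_v^j)_i$ with $i\ne i^*$ follow from the first equation of (A.4).
- Each $b_C$ is determined by its uniform first coordinate and the coordinates $i\ne i^*$ of the second equation.

This description does not refer to the solution. Only boundedly many of its random choices affect the given bits, so their law can be computed by enumeration. ∎

### A.8 Proof of Theorem 5.2

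Take $\varphi'$, $\Lambda$ and $n$ from Lemma 5.3, with $n$ large. Choose $0<\alpha<1/20$ such that $(3/4+\alpha)(4/3-\gamma)<1$. Set
$$p=1/\lceil n^{1/4-\alpha}\rceil,\qquad\Delta=\lceil\sqrt n\log n\rceil .$$

**The chain.** A state is a partial assignment $x\in\{0,1,*\}^n$ whose number $|x|$ of assigned variables is at most $2pn$. Thus $\log d=O(n^{3/4+\alpha}\log n)$. Give $x$ the weight $\omega(x)=p^{|x|}(1-p)^{n-|x|}$, and give tuples the product weight. A pair $(x,y)$ is *compatible* if $x$ and $y$ agree wherever both are assigned and their union falsifies no clause. Let $E$ be the set of compatible pairs.

Call a component of an induced subgraph of $\Lambda$ *small* if it has at most four vertices. Suppose that $(x,y)\in E$ and that the variables assigned by $x\cup y$ induce only small components. Let $q(x,y)$ be the product, over these components, of the probabilities that Lemma 5.3(3) gives to their assigned values. For all other pairs, let $q(x,y)=0$.

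For $H\in\{0,\dots,n\}$, put
$$\tilde F(x,y)=\omega(x)\omega(y)\,q(x,y)\,\mathbb 1\{2^{-H-\Delta}\le q(x,y)\le2^{-H+\Delta}\}.$$
Choose $H$ to maximize $\|\tilde F\|_1$. If this mass is below $1/2$, declare $\varphi$ unsatisfiable. Otherwise output
$$F=\tilde F/\|\tilde F\|_1,\qquad r=\min\{d,\ n2^{H+\Delta}\}.$$
Here $\xi=F\mathbf 1$, and $P$ is obtained by normalizing the rows of $F$, with zero rows filled arbitrarily. The construction takes $\mathrm{poly}(d)$ time.

**Satisfiable case.** Draw $z$ as in Lemma 5.3. Obtain $x$ and $y$ by revealing each bit of $z$ to each of them independently with probability $p$. With probability $1-o(1)$, both are states. A component that is not small occurs with probability $O(np^5)=o(1)$. Different components use different seeds. So when all components are small, the probability of $(x,y)$ is $\omega(x)\omega(y)q(x,y)$.

Let $\mathcal I$ be the sum, over the small components, of $-\log_2$ of the probability of their revealed values. Its mean lies in $[0,n]$, since the entropy of a component is at most its size. Changing one seed or one revealing decision changes boundedly many terms, each of bounded size. The Efron–Stein inequality gives $\mathrm{Var}(\mathcal I)=O(n)$. Taking $H$ nearest to $\mathbb E\mathcal I$ and applying Chebyshev's inequality shows that the maximal mass $\|\tilde F\|_1$ is $1-o(1)$.

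Now take $r_0=n2^{H+\Delta}$ independent copies of $z$. Let $X(x,y)$ be $\omega(x)\omega(y)$ times the fraction of copies that extend both $x$ and $y$. Then $\mathrm{rank}_+(X)\le\min\{d,r_0\}=r$.

On the support of $\tilde F$, the entry $X(x,y)$ has mean $\tilde F(x,y)$ and standard deviation at most
$$\tilde F(x,y)/\sqrt{r_0\,q(x,y)}\le\tilde F(x,y)/\sqrt n .$$
Off this support, the expected total mass of $X$ is $o(1)$. Hence some realization satisfies $\|F-X\|_1=o(1)$. Lemma 2.1 gives $\mathrm{opt}_r=o(1)$.

**Unsatisfiable case: rectangles.** We claim that, for a constant $c>0$ and all sets $S,T$ of states,
$$\omega(E\cap(S\times T))\le\frac{\omega(S)\omega(T)}n+e^{-cp^2n}.\tag{A.5}$$

Let $h=\lceil\sqrt n\rceil$. A *biclique* is a tuple $(x_1,\dots,x_h,y_1,\dots,y_h)$ in which every pair $(x_a,y_b)$ is compatible. Its *profile* records, for each variable $i$, the sets $S_i,T_i\subseteq\{0,1\}$ of values used by the $x_a$ and by the $y_b$. There are at most $16^n$ profiles.

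Fix the profile of a biclique. The pairs of partial assignments that use only its values have total weight
$$\prod_i(1-p+p|S_i|)(1-p+p|T_i|).\tag{A.6}$$
Call $i$ *shared* if $S_i$ and $T_i$ are both nonempty. Compatibility then forces them to be the same singleton, so the factor of $i$ equals $1$. Every other factor is at most $1-p^2$.

Suppose that the shared values falsify a clause. Some $y_b$ assigns its third variable, so no $x_a$ can assign both of its first two variables. Imposing this restriction for $k$ variable-disjoint falsified clauses multiplies (A.6) by $(1-p^2)^k$.

By Lemma 5.3(1) and bounded occurrence, either $\Omega(n)$ variables are not shared, or the shared values falsify $\Omega(n)$ variable-disjoint clauses. In both cases, all bicliques with this profile take their $x_a$ from one set and their $y_b$ from another, and the weights of the two sets have product at most $e^{-2cp^2n}$. The total weight of all bicliques is therefore at most $16^ne^{-2cp^2nh}$.

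Now suppose that $E$ has weighted density at least $1/n$ in $S\times T$, since otherwise (A.5) holds. Two applications of Jensen's inequality show that the bicliques in $S^h\times T^h$ have weight at least $(\omega(S)\omega(T))^hn^{-h^2}$. Consequently
$$\omega(S)\omega(T)\le16^{n/h}\,n^h\,e^{-2cp^2n}\le e^{-cp^2n},$$
because $p^2n=\Theta(n^{1/2+2\alpha})$. This proves (A.5).

**Unsatisfiable case: meta-states.** Let $R=w\,uv^T$, where $w\ge0$ and $u,v$ are probability vectors. The ratios $u_x/\omega(x)$ are at most $p^{-n}$. States with ratio below $4^{-n}$ carry $u$-mass at most $4^{-n}(1+p)^n\le2^{-n}$. Divide the other states into $O(n\log n)$ classes, within each of which the ratio varies by a factor of at most two. Do the same for $v$.

On a product $S\times T$ of two classes, $R(x,y)/(\omega(x)\omega(y))$ varies by a factor of at most four. Also, $F$ is supported on $E$ and satisfies $F(x,y)\le\rho\,\omega(x)\omega(y)$ with $\rho=2^{1-H+\Delta}$. By (A.5), the mass of $R\wedge F$ on $S\times T$ is at most $4/n$ times the mass of $R$ there, plus $\rho e^{-cp^2n}$. Summing over the classes gives
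$$\|R\wedge F\|_1\le(4/n+2^{1-n})\,w+O(n^2\log^2n)\,\rho\,e^{-cp^2n}.$$

Let $X=\Xi UV^T$ have $s\le r\exp((\log d)^{2/3})$ meta-states. It is a sum of $s$ such matrices $R_k$ of total mass one, and $X\wedge F\le\sum_kR_k\wedge F$. Hence
$$\|X\wedge F\|_1\le o(1)+O(n^3\log^2n)\,4^\Delta\exp\big((\log d)^{2/3}-cp^2n\big)=o(1).$$
The last step uses that $\Delta$ and $(\log d)^{2/3}$ are both $o(n^{1/2+2\alpha})$. It follows that $\|F-X\|_1=2-2\|X\wedge F\|_1=2-o(1)$.

An algorithm as in the theorem would therefore decide gap formulas in time $\exp(O(n^{1-\gamma'}))$ for some $\gamma'>0$. This contradicts the randomized ETH. ∎
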